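# The worst-cost gap of the split closure for random corner polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu, Cornuéjols and Molinaro studied relaxed corner polyhedra with a uniformly random fractional point and $n$ independent uniformly random unit rays. For two rows and large $n$, they showed that with probability at least about $1/\alpha$ some cost vector makes the split closure $\alpha$ times weaker than the triangle closure. We show that, for rays drawn from the continuous uniform distribution on the sphere, this probability equals $1$ for every $\alpha$ and every $n\ge2$. The same holds for $m\ge2$ rows and $n\ge m$ rays, with simplices in place of triangles.

We also find how fast the gap grows with the range of the costs. If $m$ is fixed and the costs range over $[\epsilon,1]^n$ with $\epsilon\le n^{-2}$, the worst-cost gap has order $(n\ln(1/\epsilon))^{1-1/m}$, in probability and in expectation. This holds whether the split closure is compared with the simplex closure or with the integer hull. The lower bound survives every perturbation of the data by at most $\epsilon$, so it also applies to rational data.

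## 1 Introduction

Take $m$ rows of an optimal simplex tableau of an integer program. Drop the sign constraints on the basic variables and the integrality of the nonbasic ones. What remains is the relaxation of Andersen et al. [1]:

$$\begin{aligned}&\min\ c\cdot s\\ &x=f+\sum_{j=1}^n r^js_j\\ &s\ge0,\quad x\in\mathbb Z^m,\end{aligned}\tag{RCP}$$

where $c\ge0$. Following Basu, Cornuéjols and Molinaro [6], we call it a relaxed corner polyhedron (RCP), and we call $\mathcal E=\langle f,r^1,\dots,r^n\rangle$ an *ensemble*. The closed convex hull of the feasible vectors $s$ is denoted by $P(\mathcal E)$.

**Intersection cuts.** Suppose the interior of a closed convex set $X\subseteq\mathbb R^m$ contains $f$ and no integer point. Put
$$\psi_X(r)=\inf\{\lambda>0: f+r/\lambda\in X\}.$$
Then $\sum_j\psi_X(r^j)s_j\ge1$ is valid for $P(\mathcal E)$ [4]. The *split closure* $S(\mathcal E)$ consists of the $s\ge0$ that satisfy these cuts for all splits $X=\{x:k\le w\cdot x\le k+1\}$, where $w\in\mathbb Z^m\setminus\{0\}$ and $k\in\mathbb Z$. The *simplex closure* $T(\mathcal E)$ is defined in the same way from simplices. For $m=2$ it is the triangle closure.

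**Strength of relaxations.** Basu et al. [5] constructed two-row ensembles whose split closure is arbitrarily weak compared with the triangle closure. The paper [6] asks how common this is. It uses the worst-cost measure $\mathrm{wc}$, the largest ratio between the optimal values of two relaxations over all cost vectors. For a random two-row ensemble, Theorem 1 of [6] gives a lower bound on $\Pr(\mathrm{wc}(T(\mathcal E),S(\mathcal E))\ge\alpha)$. That bound increases with $n$ to
$$\frac1\alpha-\frac1{4\alpha^2}.$$
This leaves open whether a typical ensemble has a bounded gap.

**Our results.** We show that it does not. Let $n\ge m\ge2$, let $f$ be uniform in the unit cube, and let the rays be independent and uniform on the sphere. Then $\mathrm{wc}(T(\mathcal E),S(\mathcal E))=\infty$ almost surely (Corollary 1). So the probability above equals $1$ for every $\alpha$, already with two rays.

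To measure the growth, we restrict the costs to $[\epsilon,1]^n$, the box on which [6] defines its average-cost measure. For fixed $m$ and $\epsilon\le n^{-2}$, we prove that the worst gap on this box has order
$$\Phi=\Big(n\ln\frac1\epsilon\Big)^{1-1/m}.\tag{1}$$
Theorem 1 gives the lower bound, against $T(\mathcal E)$. Theorem 2 gives the upper bound, against $P(\mathcal E)$. For example, with two rows and costs in $[n^{-2},1]$, the gap has order $\sqrt{n\ln n}$.

Some relation between $\epsilon$ and $n$ is necessary for (1). For fixed $\epsilon$ and $n\to\infty$, Lemmas 6, 8 and 9 of [6] bound the gap by $2/\epsilon$ with high probability. Our upper bound holds for all $\epsilon\in(0,1]$, but we do not determine the exact order when $\epsilon>n^{-2}$.

**Related work.** We know of no later improvement of [6, Theorem 1]. He, Ahmed and Nemhauser [10] and Del Pia, Wagner and Weismantel [8] give probabilistic comparisons between splits and given types of planar lattice-free sets. Averkov, Basu and Paat [3] determine how many facets lattice-free sets need in order to approximate every RCP. They show that splits do not suffice even for a fixed rational $f$, but their rays are chosen adversarially.

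We use several earlier ideas. Our bad configuration is an $m$-dimensional form of the one in [5, 6], where $f$ lies close to a lattice line. Comparing a convex body with a single split is the "one-for-all" viewpoint of [3]. We find that split in the dual lattice by transference [9], and dual lattice vectors also supply the splits in the recent work of Bhardwaj and Narayanan [7].

The rate (1) is in the spirit of the logarithm laws of Kleinbock and Margulis [12], and of Skriganov's work [15] on small products of linear forms. Proving such a law by a second moment bound for a set of large volume follows Athreya and Margulis [2].

## 2 Preliminaries

Throughout, $n\ge m\ge2$ and $|\cdot|$ is the Euclidean norm. The constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $m$.

**Measures of strength.** For $A\subseteq B\subseteq\mathbb R^n_+$, let
$$\mathrm{gap}(A,B,c)=\frac{\inf\{c\cdot s:s\in A\}}{\inf\{c\cdot s:s\in B\}}.$$
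As in [6], the gap is $+\infty$ if $A$ is empty or the denominator is zero. We put
$$\mathrm{wc}(A,B)=\sup_{c\ge0}\mathrm{gap}(A,B,c),\qquad \mathrm{wc}_\epsilon(A,B)=\sup_{c\in[\epsilon,1]^n}\mathrm{gap}(A,B,c).$$

For $w\in\mathbb Z^m$ with $w\cdot f\notin\mathbb Z$, the split with normal $w$ around $f$ has the functional
$$\psi_w(r)=\max\Big\{\frac{w\cdot r}{\lceil w\cdot f\rceil-w\cdot f},\ \frac{-w\cdot r}{w\cdot f-\lfloor w\cdot f\rfloor}\Big\}\ \ge\ |w\cdot r|.\tag{2}$$
The interior of a split is an increasing union of interiors of simplices: fix an apex on one boundary hyperplane and dilate a base in the other. So every split cut is a limit of simplex cuts, and
$$P(\mathcal E)\subseteq T(\mathcal E)\subseteq S(\mathcal E).\tag{3}$$

**Random model.** Under $\mathcal D^m_n$, the point $f$ is uniform in $[0,1]^m$, each ray is uniform on the unit sphere, and all are independent. In [6] the rays are described as uniform *rational* unit vectors, but all probabilities there are computed with the surface measure. We use that measure, and return to rational data in Section 5.

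If $p^1,\dots,p^m$ are independent uniform unit vectors and $q$ is a fixed unit vector, then
$$\Pr(|q\cdot p^1|\le x)\lesssim x,\qquad \Pr(|\det(p^1,\dots,p^m)|\le x)\lesssim x.\tag{4}$$
For the second bound, write the determinant as the product of the distances from each vector to the span of the earlier ones. These distances are independent. The first bound applies to the last of them, and the others have integrable reciprocals.

We also use two facts about $f$. First, $f+Y$ contains an integer point with probability at most $\mathrm{vol}(Y)$, for every Borel set $Y$. Second, $u\cdot f$ is uniform modulo $1$ for $u\in\mathbb Z^m\setminus\{0\}$, and these variables are independent for two linearly independent vectors $u$.

**Lattices.** Let $\Lambda\subseteq\mathbb R^m$ be a lattice of determinant $1$. Let $\Lambda^*$ be its dual, with successive minima $\lambda_1\le\dots\le\lambda_m$. We write
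$$t=t(\Lambda)=1/\lambda_1,\qquad \mu=\mu(\Lambda)=\lambda_m.$$
The covering radius of $\Lambda^*$ is at most $m\mu/2$. Minkowski's second theorem gives $\lambda_1\cdots\lambda_m\asymp1$. We need two further published results.

**Theorem A** (Håstad [9]). *For every $x\notin\Lambda$ there is $w\in\Lambda^*\setminus\{0\}$ with*
$$\frac{\mathrm{dist}(w\cdot x,\mathbb Z)}{|w|}\ge\frac{\mathrm{dist}(x,\Lambda)}{6m^2+1}.$$

In particular, the covering radius of $\Lambda$ is $O(t)$.

A *Haar lattice* is a random lattice of determinant $1$ whose law is the $SL_m(\mathbb R)$-invariant probability measure. Its dual is again a Haar lattice.

**Theorem B.** *Let $\Lambda$ be a Haar lattice.*

*(a) (Siegel [14], Rogers [13].) Let $1\le k<m$, and let $F\ge0$ be a Borel function on $(\mathbb R^m)^k$. The expected sum of $F$ over the linearly independent $k$-tuples of $\Lambda$ is $\int F$.*

*(b) (Rogers [13] for $m\ge3$; see [2, Section 4.2] and [11, Theorem 1] for $m=2$.) If $N$ is the number of primitive vectors of $\Lambda$ in a bounded Borel set of volume $V$, then $\mathbb E(N-V/\zeta(m))^2\lesssim V$.*

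Finally, let $G$ be uniform, with respect to Haar measure, on a compact neighborhood $\mathcal G$ of the identity in $SL_m(\mathbb R)$. The quotient map to $SL_m(\mathbb R)/SL_m(\mathbb Z)$ has bounded multiplicity on compact sets. Hence the laws of $G\mathbb Z^m$ and $G^{\mathsf T}\mathbb Z^m$ have *bounded density* with respect to the law of a Haar lattice, with a bound depending only on $\mathcal G$.

## 3 Lower bound on the worst-cost measure in $\mathbb R^m$

We say that an ensemble $\hat{\mathcal E}=\langle\hat f,\hat r^1,\dots,\hat r^n\rangle$ is *$\epsilon$-close* to $\mathcal E$ if $|\hat f-f|\le\epsilon$ and $|\hat r^j-r^j|\le\epsilon$ for all $j$. This includes $\mathcal E$ itself.

**Theorem 1.** *For every $m\ge2$ and $\eta\in(0,1)$ there is $C=C(m,\eta)$ with the following property. Let $n\ge m$, $0<\epsilon\le n^{-2}$ and $\mathcal E\sim\mathcal D^m_n$. With probability at least $1-\eta$, every ensemble $\hat{\mathcal E}$ that is $\epsilon$-close to $\mathcal E$ satisfies*
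$$\mathrm{wc}_\epsilon(T(\hat{\mathcal E}),S(\hat{\mathcal E}))\ \ge\ \frac1C\Big(n\ln\frac1\epsilon\Big)^{1-1/m}.$$

Letting $\epsilon\to0$ and then $\eta\to0$ gives the following.

**Corollary 1.** *For all $n\ge m\ge2$, a random ensemble $\mathcal E\sim\mathcal D_n^m$ has $\mathrm{wc}(T(\mathcal E),S(\mathcal E))=\infty$ almost surely. This remains true if only strictly positive cost vectors are allowed.*

The proof in [6] needs $f$ to be close to a side of the unit square, which is why it yields a probability of order $1/\alpha$. We let $f$ be close to any lattice hyperplane $u\cdot x=k$ whose normal $u$ suits some $m$ of the rays. We first state what is required of $u$. We then show that the rays admit many suitable normals, and finally that $f$ is well placed for one of them.

### 3.1 A certificate that the split closure is weak

Let $\mathcal E$ have unit rays. Fix $\epsilon\in(0,1]$, $0<\delta\le1/(4m)$ and $\rho\ge\delta$. Let $u\in\mathbb Z^m$ be primitive, and let $I$ index $m$ linearly independent rays with $\ell_i:=u\cdot r^i>0$. Put $v^i=r^i/\ell_i$ for $i\in I$, so that $u\cdot v^i=1$. Define
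$$\Big\|\sum_{i\in I}y_iv^i\Big\|=\sum_{i\in I}|y_i|,\qquad M=\max_{|x|\le1}\|x\|,$$
$$\Delta(a)=\Big\{\sum_{i\in I}y_iv^i:\ y_i\ge-\delta\ \text{ for all } i,\ \ \sum_{i\in I}y_i\le a\Big\}.$$
We consider four conditions.

- **(A)** $\theta:=\lceil u\cdot f\rceil-u\cdot f$ lies in $[\delta,2\delta]$.
- **(B)** $f+\Delta(2\delta)$ contains no integer point.
- **(C)** $\max_{i\in I}|w\cdot v^i|\ge1/\rho$ for every $w\in\mathbb Z^m\setminus\mathbb Zu$.
- **(D)** $2\epsilon M\le\delta\min\{1,\min_{i\in I}\ell_i\}$.

**Lemma 1.** *If (A)–(D) hold, then $\mathrm{wc}_\epsilon(T(\hat{\mathcal E}),S(\hat{\mathcal E}))\ge1/(18m\rho)$ for every $\hat{\mathcal E}$ that is $\epsilon$-close to $\mathcal E$.*

*Proof.* Put $\hat v^i=\hat r^i/\ell_i$ for $i\in I$. By (D),
$$\|\hat f-f\|\le\delta/2,\qquad\|\hat v^i-v^i\|\le\delta/2.\tag{5}$$
Take $c_i=\ell_i$ for $i\in I$, and $c_j=2M/\delta$ for $j\notin I$. Since $\ell_i=\|r^i\|\le M$, condition (D) shows that $\frac{\delta}{2M}c\in[\epsilon,1]^n$. It therefore suffices to bound the gap at $c$. All functionals below are taken at $\hat f$.

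*The simplex closure.* Let $X=f+\Delta(1)$. Suppose $f+\sum y_iv^i\in X$ is integral. Then $\sum y_i$ belongs to $\theta+\mathbb Z$ and to $[-1/4,1]$. As $0<\theta\le1/4$, it equals $\theta$, which contradicts (B). So $X$ contains no integer point.

By (5), $X-\hat f$ contains every $\sum y_iv^i$ with all $y_i\ge-\delta/2$ and $\sum y_i\le1/2$. Hence
$$\psi_X\Big(\sum y_iv^i\Big)\le\max\Big\{2\sum y_i,\ \frac2\delta\max_i(-y_i)\Big\}.$$
This gives $\psi_X(\hat v^i)\le3$ for $i\in I$. For $j\notin I$ it gives $\psi_X(\hat r^j)\le2\|\hat r^j\|/\delta\le4M/\delta$. Thus $\psi_X(\hat r^j)\le3c_j$ for all $j$, and $c\cdot s\ge1/3$ on $T(\hat{\mathcal E})$.

*The split closure.* We claim that every $w\in\mathbb Z^m$ with $w\cdot\hat f\notin\mathbb Z$ has $\psi_w(\hat v^i)\ge1/(6\rho)$ for some $i\in I$.

If $w\notin\mathbb Zu$, choose $i$ to maximize $|w\cdot v^i|$. By (5) and (C), $|w\cdot\hat v^i|\ge(1-\delta/2)|w\cdot v^i|\ge1/(2\rho)$, and (2) applies.

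Otherwise we may assume $w=ku$ with $k\ge1$, because $\psi_{-w}=\psi_w$. By (A) and (5), the integer $k\lceil u\cdot f\rceil$ exceeds $w\cdot\hat f$ by a positive amount that is at most $3k\delta$. Also $w\cdot\hat v^i\ge k/2$. So $\psi_w(\hat v^i)\ge1/(6\delta)\ge1/(6\rho)$, and the claim follows.

By the claim, $S(\hat{\mathcal E})$ contains the point with $s_i=6\rho/\ell_i$ for $i\in I$ and $s_j=0$ otherwise. Its cost is $6m\rho$. ∎

### 3.2 Counting suitable normals

We use two small constants: $\beta\in(0,1/2)$, chosen in terms of $m$ and $\eta$, and then $\gamma\in(0,\beta/4)$. We write $C_\beta$ for constants that depend only on $m$ and $\beta$. With $\Phi$ as in (1), put
$$\delta=1/\Phi,\qquad h=\delta/\gamma,\qquad\rho=\delta/\gamma^2,\qquad Q=\epsilon^{-1/(4m)}.$$
In this subsection $\epsilon\le n^{-2}$, and $\epsilon$ is also below a small threshold $\epsilon_0(m,\beta,\gamma)$. In particular we may assume $\delta\le1/(4m)$ and $h\le\rho\le1$.

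**A random lattice inside the model.** Let $p$ be a uniform unit vector and let $G\in SL_m(\mathbb R)$. The vector $Gp/|Gp|$ has density $|G^{-1}x|^{-m}$ relative to the uniform distribution on the sphere. Choose a compact neighborhood $\mathcal G$ of the identity on which this density is at most $1/(1-\beta)$, and on which $G$ and $G^{-1}$ have operator norm at most $2$.

Draw $G$ uniformly from $\mathcal G$. Independently, draw independent uniform unit vectors $p^1,\dots,p^n$, and declare each index *active* independently with probability $1-\beta$. For active $j$, put $r^j=Gp^j/|Gp^j|$. For inactive $j$, draw $r^j$ from the density
$$\big(1-(1-\beta)|G^{-1}x|^{-m}\big)/\beta.$$
Given $G$, the rays are independent and uniform. Adding an independent $f$ therefore produces exactly $\mathcal D^m_n$. The benefit is that $G$ is still random after we condition on the $p^j$ and the active set.

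**The target region.** For an $(m-1)$-subset $J$ of $[n-1]$, put $I=J\cup\{n\}$, and let $p^I$ be the matrix with columns $p^i$, $i\in I$. Let $U_J$ be the set of $\xi\in\mathbb R^m$ such that
$$\xi\cdot p^n>0,\qquad \frac{\beta}{nQ}\le\frac{\xi\cdot p^j}{\xi\cdot p^n}\le\frac\beta n\quad(j\in J),\qquad h^{m-1}\le\prod_{i\in I}\xi\cdot p^i\le2h^{m-1}.\tag{6}$$
Let $U'_J$ consist of those $\xi\in U_J$ with $|\xi\cdot p^j|>\beta|\xi|/n$ for all $j\in[n-1]\setminus J$. The sets $U'_J$ are pairwise disjoint, because (6) gives $|\xi\cdot p^j|\le\beta|\xi|/n$ for $j\in J$.

Call $J$ *usable* if all indices in $I$ are active, $|\det p^I|\ge\beta$, and $\mathrm{vol}(U'_J)\ge\mathrm{vol}(U_J)/2$. Let $U$ be the union of the $U'_J$ over usable $J$. It is a bounded set, and we put $V=\mathrm{vol}(U)$.

**Lemma 2.** *With probability $1-O(\beta)$ we have $\delta V\gtrsim1/\gamma$.*

*Proof.* Use the variables $a=\xi\cdot p^n$ and $\tau_j=(\xi\cdot p^j)/a$ for $j\in J$. The volume element is $a^{m-1}\,da\,d\tau/|\det p^I|$. For fixed $\tau$, the integral of $a^{m-1}$ over the range allowed by (6) is $h^{m-1}/(m\prod_j\tau_j)$. Hence
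$$\mathrm{vol}(U_J)=\frac{(h\ln Q)^{m-1}}{m|\det p^I|}\ge\frac{(h\ln Q)^{m-1}}m.$$

Given $p^I$, each $\xi\in U_J$ lies outside $U'_J$ with probability $O(\beta)$, by (4) and a union bound. By Markov's inequality and (4), each $J$ is therefore unusable with probability $O(\beta)$. A second use of Markov's inequality shows that, with probability $1-O(\beta)$, at least half of the $\binom{n-1}{m-1}$ sets $J$ are usable. In that case
$$\delta V\gtrsim\delta\,\big(nh\ln(1/\epsilon)\big)^{m-1}=\gamma^{1-m}\ge1/\gamma.\qquad∎$$

A *candidate* is a primitive $u\in\mathbb Z^m$ with $\xi:=G^{\mathsf T}u\in U$. It determines a unique usable $J$ with $\xi\in U'_J$, and hence a set $I=J\cup\{n\}$. In the notation of Section 3.1,
$$\ell_i=\frac{\xi\cdot p^i}{|Gp^i|},\qquad v^i=\frac{Gp^i}{\xi\cdot p^i}\qquad(i\in I).\tag{7}$$

**Lemma 3.** *Fix the $p^j$ and the active set so that the conclusion of Lemma 2 holds. With probability at least $1-C_\beta\gamma$ over $G$, at least $V/8$ candidates satisfy (C) and (D).*

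*Proof.* *Number of candidates.* The lattice $G^{\mathsf T}\mathbb Z^m$ has density at most $C_\beta$, and $\zeta(m)<2$. By Theorem B(b) and Chebyshev's inequality, there are at least $V/4$ candidates, except with probability at most $C_\beta/V\le C_\beta\gamma$.

*Condition (D).* Consider any candidate, and put $a=\xi\cdot p^n$. By (6), (7) and Cramer's rule, $M\le2ma/\beta$. Also (6) gives $a^m(\beta/(nQ))^{m-1}\le2$, so $a\le2nQ/\beta$. Together with (7), this shows
$$\min\{1,\min_i\ell_i\}\ge\frac{\beta a}{2nQ}.$$
Thus (D) holds as soon as $8m\epsilon nQ/\delta\le\beta^2$. Since $n\le\epsilon^{-1/2}$,
$$\epsilon nQ/\delta=\epsilon^{1-1/(4m)}n^{2-1/m}\big(\ln(1/\epsilon)\big)^{1-1/m}\le\epsilon^{1/(4m)}\big(\ln(1/\epsilon)\big)^{1-1/m}.$$
So every candidate satisfies (D) if $\epsilon_0$ is small enough.

*Condition (C).* Suppose a candidate $u$ violates (C) with witness $w$, and put $\omega=G^{\mathsf T}w$. The vectors $\xi$ and $\omega$ are linearly independent, and $w\cdot v^i=(\omega\cdot p^i)/(\xi\cdot p^i)$.

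If $m=2$ and $J=\{j\}$, then $|\det(\xi,\omega)|\ge1$ gives
$$\beta\le|\det(\xi,\omega)\det p^I|=(\xi\cdot p^j)(\xi\cdot p^n)\,|w\cdot v^j-w\cdot v^n|\le4h/\rho=4\gamma.$$
This is impossible, so every candidate satisfies (C).

If $m\ge3$, subtract an integer multiple of $u$ from $w$ so that $w\cdot v^n\in[0,1)$. Then $|w\cdot v^j|\le3/\rho$ for $j\in J$. This confines $\omega$ to a parallelepiped, determined by $\xi$, of volume
$$(6/\rho)^{m-1}\,\frac{\prod_{i\in I}\xi\cdot p^i}{|\det p^I|}\le\frac{2(6\gamma)^{m-1}}\beta.$$
By Theorem B(a) with $k=2$, the expected number of candidates violating (C) is at most $C_\beta\gamma V$. It exceeds $V/8$ with probability at most $C_\beta\gamma$. ∎

### 3.3 Proof of Theorem 1

Assume first that $\epsilon\le\epsilon_0$. Condition on everything except $f$, and suppose the conclusions of Lemmas 2 and 3 hold. Let $N$ be the number of candidates satisfying (C) and (D), so that $\delta N\gtrsim1/\gamma$.

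These $N$ vectors are primitive. No two are opposite, because $\xi\cdot p^n>0$ on $U$. So they are pairwise linearly independent, and their events (A) are pairwise independent, each with probability $\delta$. By Chebyshev's inequality, more than $\delta N/2$ of them satisfy (A), except with probability $4/(\delta N)=O(\gamma)$.

By (6) and (7), the vectors $v^i$ of a candidate have determinant at most $h^{1-m}$ in absolute value. So a candidate violates (B) with probability at most
$$\mathrm{vol}(\Delta(2\delta))\le h^{1-m}\frac{((m+2)\delta)^m}{m!}\lesssim\delta\gamma.$$
By Markov's inequality, fewer than $\delta N/2$ of the $N$ candidates violate (B), except with probability $O(\gamma)$.

Thus some candidate satisfies (A)–(D), except with total probability $O(\beta)+C_\beta\gamma$. Choose $\beta$ and then $\gamma$ to make this at most $\eta$. Lemma 1 gives the lower bound $\gamma^2\Phi/(18m)$.

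If $\epsilon>\epsilon_0$, then $n\le\epsilon_0^{-1/2}$, so $\Phi$ is bounded in terms of $m$ and $\eta$. The gap is at least $1$ by (3), and it suffices to enlarge $C$. ∎

## 4 Upper bound on the worst-cost measure

We now show that Theorem 1 has the right order, even when the split closure is compared with the integer hull.

**Theorem 2.** *For every $m\ge2$ there is $C_m$ such that, for all $n\ge m$, $\epsilon\in(0,1]$ and $\alpha\ge2$,*
$$\Pr_{\mathcal E\sim\mathcal D^m_n}\big(\mathrm{wc}_\epsilon(P(\mathcal E),S(\mathcal E))>\alpha\big)\le C_m\,\frac{\big(n\ln(\alpha/\epsilon)\big)^{m-1}}{\alpha^m}.$$

A cost vector defines the polytope $\mathrm{conv}\{0,r^1/c_1,\dots,r^n/c_n\}$. After a linear map makes this polytope well rounded, a large gap forces a lattice point to be unusually close to $f$. About $(n\ln(\alpha/\epsilon))^{m-1}$ linear maps suffice for all cost vectors, and we take a union bound over them. Closeness alone would leave an extra factor $\ln\alpha$. To remove it, we show that the lattice point must also lie near one of $m$ hyperplanes.

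### 4.1 Consequences of a large gap

Let $\Lambda$ be a lattice of determinant $1$, let $f\notin\Lambda$, and let $K=\mathrm{conv}\{0,v^1,\dots,v^n\}$ be full-dimensional. A split of $\Lambda$ is a set $\{x:k\le w\cdot x\le k+1\}$ with $w\in\Lambda^*\setminus\{0\}$ and $k\in\mathbb Z$. Put
$$z=\min\{\kappa\ge0:(f+\kappa K)\cap\Lambda\ne\emptyset\},$$
$$\sigma=\sup\{\kappa\ge0:f+\kappa K\text{ lies in the interior of a split of }\Lambda\}.$$

Suppose $\Lambda=\mathbb Z^m$ and $v^j=r^j/c_j$. Then $z$ is the minimum of $c\cdot s$ over $P(\mathcal E)$. If $f+\kappa K$ lies in the interior of a split $X$, then $\psi_X(r^j)\le c_j/\kappa$ for all $j$, so $c\cdot s\ge\kappa$ on $S(\mathcal E)$. Therefore
$$\mathrm{gap}(P(\mathcal E),S(\mathcal E),c)\le z/\sigma.\tag{8}$$
The ratio $z/\sigma$ does not change if we dilate $K$, or if we apply one linear map to $\Lambda$, $f$ and $K$.

Call $K$ *round* if $|v^j|\le1$ for all $j$ and some $m$ of the $v^j$ have determinant at least $\chi$ in absolute value. Here $\chi>0$ depends only on $m$, and its value comes from the proof of Lemma 6. Let $y$ be a shortest vector of $\Lambda-f$, and put $\kappa=2\max\{\sigma,|y|\}$.

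**Lemma 4.** *If $K$ is round and $z\ge\alpha\sigma$, then*
$$|y|\le\kappa\lesssim\sigma\lesssim t/\alpha\qquad\text{and}\qquad\mathrm{dist}(y,\kappa K)\lesssim\mu\kappa^2.$$

*Proof.* By Theorem A, the open ball of radius $|y|/(6m^2+1)$ around $f$ lies in a split. So $\sigma\gtrsim|y|$, and $\kappa\lesssim\sigma$. The polytope $K$ contains a ball of radius $\gtrsim1$, and $\Lambda$ has covering radius $O(t)$. So $z\lesssim t$, which proves the first claim.

Let $\varrho\lesssim\mu$ be the covering radius of $\Lambda^*$, and let $d=\mathrm{dist}(y,\kappa K)\le\kappa/2$. Suppose $d>8\varrho\kappa^2$. Then $\varrho<1/(16\kappa)$. Choose a unit vector $\nu$ with $\nu\cdot(y-x)\ge d$ for all $x\in\kappa K$, and choose $w\in\Lambda^*$ with $|w-\nu/(4\kappa)|\le\varrho$. Every $x\in\kappa K$ has $|y-x|\le2\kappa$, so
$$0<\frac d{4\kappa}-2\varrho\kappa\le w\cdot(y-x)\le\Big(\frac1{4\kappa}+\varrho\Big)2\kappa<1.$$
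Since $w\cdot(f+y)$ is an integer, $f+\kappa K$ lies in the interior of a split. This contradicts $\kappa>\sigma$. ∎

For $x\in\mathbb R^m$, write $x'=x-x_me^m$, where $e^m$ is the last unit vector.

**Lemma 5.** *There is $\alpha_0=\alpha_0(m)\ge4$ with the following property. In the setting of Lemma 4, let $\alpha\ge\alpha_0$ and $\phi\in(0,1]$. Suppose that $|\det(v^1,\dots,v^m)|\ge\chi$, that $v^j_m=0$ for $j<m$, and that $|(v^j)'|\le\phi|v^j_m|$ for $j\ge m$. Let $\mathcal H$ be the union of the $m$ hyperplanes spanned by $m-1$ of the vectors $v^1,\dots,v^{m-1},e^m$. Then*
$$\mathrm{dist}(y,\mathcal H)\lesssim\mu t^2/\alpha^2+\phi t/\alpha.$$

*Proof.* Let $[x]_i$ denote the coordinates of $x$ in the basis $v^1,\dots,v^{m-1},e^m$. These basis vectors have norm at most $1$ and determinant at least $\chi$ in absolute value. Hence $|[x]_i|\lesssim|x|$ and $\mathrm{dist}(y,\mathcal H)\le\min_i|[y]_i|$. Note also that $[x]_m=x_m$.

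Put $d=\mathrm{dist}(y,\kappa K)$. By Lemma 4, it suffices to show that $\min_i|[y]_i|\le C(d+\phi\kappa)$ for a large constant $C=C(m)$. Suppose this fails.

Write the point of $\kappa K$ nearest to $y$ as $\bar x+x$, where
$$\bar x\in\mathrm{cone}\{v^1,\dots,v^{m-1}\},\qquad x\in\kappa\,\mathrm{conv}\{0,v^m,\dots,v^n\}.$$
We have $|x'|\le\phi\kappa$, so $|[x]_i|\lesssim\phi\kappa$ for $i<m$. Hence $[y]_i\ge-O(d+\phi\kappa)$ for $i<m$. For large $C$, our assumption then forces $[y]_i>C\phi\kappa$ for $i<m$.

Also $|y_m-x_m|\le d<|y_m|/2$, so $\vartheta:=y_m/x_m$ lies in $(0,2]$. The vector $y-\vartheta x$ has last coordinate zero. For large $C$, its other coordinates in our basis lie in $[0,O(\kappa)]$.

It follows that $y$ is a nonnegative combination of the $v^j$ with total weight $O(\kappa)$. So $z\lesssim\kappa\lesssim\sigma\le z/\alpha$, which is impossible if $\alpha_0$ is large. ∎

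### 4.2 A small family of linear maps

For $k\in\mathbb Z_+^{m-1}$, let $D_k=\mathrm{diag}(b_1,\dots,b_m)$ be the positive diagonal matrix with determinant $1$ and $b_{i+1}/b_i=2^{k_i}$. For an ordered $(m-1)$-tuple $J$ of distinct indices, let $O_J\in SO(m)$ have rows $q^1,\dots,q^m$, where $q^1,\dots,q^{m-1}$ come from Gram–Schmidt orthonormalization of the rays in $J$. We define a family $\mathcal F_k$ of matrices $A=D_kO$, each with a number $\phi_A$.

- **If $2^{k_{m-1}}>n$,** take all the matrices $A=D_kO_J$. Put
$$g_J=\min_{j\notin J}|q^m\cdot r^j|,\qquad\phi_A=\min\{1,2^{-k_{m-1}}/g_J\}.$$
Let $\mathcal H_A$ be the union of the hyperplanes spanned by $m-1$ of the vectors $Ar^j$ ($j\in J$) and $e^m$.

- **If $2^{k_{m-1}}\le n$,** extend each ordered $(m-2)$-tuple of distinct indices to a tuple $J$ by appending the smallest unused index. Take all $O$ obtained by rotating the last two rows of $O_J$, in their plane, by a multiple of $2\pi\,2^{-k_{m-1}}$. Put $\phi_A=1$.

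In both cases
$$|\mathcal F_k|\le n^{m-2}\min\{n,2^{k_{m-1}}\}.\tag{9}$$
For each fixed tuple and angle, $O$ is uniform on $SO(m)$ and independent of $f$.

For $A\in\mathcal F_k$, let $t$ and $\mu$ refer to the lattice $A\mathbb Z^m$. Let $B_A$ be the event that some $y\in A(\mathbb Z^m-f)$ satisfies $|y|\le C_1t/\alpha$ and, if $\phi_A<1$, also
$$\mathrm{dist}(y,\mathcal H_A)\le C_1\big(\mu t^2/\alpha^2+\phi_At/\alpha\big).$$
Here $C_1=C_1(m)$ is at least as large as the constants in Lemmas 4 and 5.

**Lemma 6.** *Let $\alpha\ge\alpha_0$. Suppose that $f\notin\mathbb Z^m$, that every $m$ rays are linearly independent, and that $|\det(r^1,\dots,r^m)|\ge\alpha^{-m}$. If $\mathrm{wc}_\epsilon(P(\mathcal E),S(\mathcal E))>\alpha$, then $B_A$ occurs for some $A\in\mathcal F_k$ with $\max_ik_i\lesssim\ln(\alpha/\epsilon)$.*

*Proof.* Take $c\in[\epsilon,1]^n$ with gap greater than $\alpha$, and put $x^j=r^j/c_j$. Choose $j_1,\dots,j_m$ greedily: $x^{j_i}$ is a vector farthest from the span of $x^{j_1},\dots,x^{j_{i-1}}$, and $a_i$ is its distance from that span. Then $a_1\ge\dots\ge a_m>0$. With $J=(j_1,\dots,j_{m-1})$, the rows of $O_J$ satisfy
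$$|q^i\cdot x^j|\le a_i\ \text{ for all } i,j,\qquad\text{and}\qquad|\det(x^{j_1},\dots,x^{j_m})|=a_1\cdots a_m=:\bar a^{\,m}.$$

Put $k_i=\lfloor\log_2(a_i/a_{i+1})\rfloor$. We have $a_1\le1/\epsilon$. By Hadamard's inequality,
$$a_m\ge\max_{j\le m}|q^m\cdot r^j|\gtrsim|\det(r^1,\dots,r^m)|\ge\alpha^{-m}.$$
So $k_i\lesssim\ln(\alpha/\epsilon)$. Moreover $b_ia_i\asymp\bar a$ for every $i$, and hence $|D_kO_Jx^j|\lesssim\bar a$ for every $j$.

If $2^{k_{m-1}}>n$, take $A=D_kO_J$. Otherwise $\mathcal F_k$ contains a matrix $A=D_kRO_J$, where $R$ rotates the last two coordinates by an angle of at most $\pi2^{-k_{m-1}}$. The entries of $D_kRD_k^{-1}$ are then at most $\pi$ in absolute value.

In both cases $\det A=1$ and $|Ax^j|\le C_2\bar a$, where $C_2$ depends only on $m$. So the vectors $v^j=Ax^j/(C_2\bar a)$ give a round polytope, with $\chi=C_2^{-m}$. By (8), Lemma 4 applies to it, with lattice $A\mathbb Z^m$ and point $Af$. This gives the bound on $|y|$.

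If $\phi_A<1$, then $A=D_kO_J$, and $v^j_m=0$ for $j\in J$. For $j\notin J$ we have $|(Ar^j)'|\le b_{m-1}$ and $|(Ar^j)_m|\ge b_mg_J$. After renumbering the rays, Lemma 5 applies with $\phi=\phi_A$ and gives the second bound. ∎

### 4.3 Probability of the events $B_A$

We need moment bounds that are uniform in $k$. They are proved in Appendix A.

**Lemma 7.** *Let $O$ be uniform on $SO(m)$ and let $\Lambda=D_kO\mathbb Z^m$. For every $\tau\ge2$,*
$$\Pr(t>\tau)\lesssim\tau^{-m},\qquad\mathbb E\big[t^m\mathbf 1_{t\le\tau}\big]\lesssim\ln\tau,\qquad\mathbb E\big[\mu t^{m+1}\mathbf 1_{t\le\tau}\big]\lesssim\tau^{m/(m-1)}.$$

**Lemma 8.** *Let $\alpha\ge\alpha_0$, and put $\bar\phi_k=\min\{1,(n2^{-k_{m-1}})^{1/2}\}$. Each member $A$ of $\mathcal F_k$ satisfies*
$$\Pr(B_A)\lesssim\alpha^{-m}(1+\bar\phi_k\ln\alpha).$$

*Proof.* We first condition on the rays and bound the probability over $f$ in two ways.

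A shortest vector of the dual lattice has the form $A^{-\mathsf T}u$ with $u\in\mathbb Z^m\setminus\{0\}$. Its inner product with $y$ shows that $B_A$ implies $\mathrm{dist}(u\cdot f,\mathbb Z)\le C_1/\alpha$. This has probability $O(1/\alpha)$.

Also, the vectors $y$ allowed in $B_A$ form a set of volume $O\big((t/\alpha)^m(\mu t/\alpha+\phi_A)\big)$. Since $\det A=1$, we obtain
$$\Pr(B_A\mid\text{rays})\lesssim\min\Big\{\frac1\alpha,\ \frac{\mu t^{m+1}}{\alpha^{m+1}}+\phi_A\frac{t^m}{\alpha^m}\Big\}.\tag{10}$$

Next, $\mathbb E[\phi_A\mid O]\lesssim\bar\phi_k$. This is trivial if $2^{k_{m-1}}\le n$. Otherwise the rays outside $J$ are independent of $O=O_J$, so (4) gives $\Pr(g_J\le x\mid O)\lesssim nx$. Hence $\mathbb E[g_J^{-1/2}\mid O]\lesssim n^{1/2}$, and the claim follows from $\phi_A\le(2^{-k_{m-1}}/g_J)^{1/2}$.

Put $\tau=\alpha^{1-1/m}\ge2$. Use the first bound in (10) when $t>\tau$ and the second otherwise. Since $t$ and $\mu$ depend only on $O$, Lemma 7 gives
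$$\Pr(B_A)\lesssim\frac{\tau^{-m}}\alpha+\frac{\tau^{m/(m-1)}}{\alpha^{m+1}}+\frac{\bar\phi_k\ln\tau}{\alpha^m}.$$
The first two terms both equal $\alpha^{-m}$. ∎

### 4.4 Proof of Theorem 2

By enlarging $C_m$ we may assume $\alpha\ge\alpha_0$. Put $L=\ln(\alpha/\epsilon)$. By (4), the assumptions on $f$ and the rays in Lemma 6 fail with probability $O(\alpha^{-m})$. It remains to sum $\Pr(B_A)$ over all $A\in\mathcal F_k$ with $\max_ik_i\lesssim L$.

There are $O(L^{m-2})$ choices of $k_1,\dots,k_{m-2}$. Fix one, and write $l=k_{m-1}$. By (9) and Lemma 8, the sum over $l$ is at most a constant times
$$\frac{n^{m-2}}{\alpha^m}\Bigg[\sum_{2^l\le n}2^l(1+\ln\alpha)+\sum_{2^l>n,\ l\lesssim L}n\Big(1+(n2^{-l})^{1/2}\ln\alpha\Big)\Bigg]\lesssim\frac{n^{m-1}(L+\ln\alpha)}{\alpha^m}.$$
Since $\ln\alpha\le L$, the total is $O((nL)^{m-1}/\alpha^m)$. ∎

Together, the two theorems determine the order of the gap.

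**Corollary 2.** *For every $m\ge2$ and $\eta\in(0,1)$ there is $C=C(m,\eta)$ with the following property. Let $n\ge m$, $0<\epsilon\le n^{-2}$ and $\mathcal E\sim\mathcal D^m_n$. With probability at least $1-\eta$,*
$$\frac1C\Big(n\ln\frac1\epsilon\Big)^{1-1/m}\le\mathrm{wc}_\epsilon(T(\mathcal E),S(\mathcal E))\le\mathrm{wc}_\epsilon(P(\mathcal E),S(\mathcal E))\le C\Big(n\ln\frac1\epsilon\Big)^{1-1/m}.$$
*Both measures have expectation $\asymp(n\ln(1/\epsilon))^{1-1/m}$.*

*Proof.* The lower bounds follow from Theorem 1, and the middle inequality from (3). Since $\epsilon\le n^{-2}$, we have $\ln(1/\epsilon)\ge1$ and $0\le\ln\Phi\le2\ln(1/\epsilon)$. For $x\ge2$, Theorem 2 with $\alpha=x\Phi$ therefore gives
$$\Pr\big(\mathrm{wc}_\epsilon(P(\mathcal E),S(\mathcal E))>x\Phi\big)\lesssim(3+\ln x)^{m-1}x^{-m}.$$
The right side tends to $0$ and is integrable on $[2,\infty)$. ∎

## 5 Implications for rational data and integer nonbasic variables

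Corollary 1 concerns real data. The next statement shows that large gaps do not depend on irrationality. It is Theorem 1 with $\epsilon=2^{-b}$.

**Corollary 3.** *Fix $m\ge2$ and $\eta\in(0,1)$. Let $n\ge m$ and $b\ge2\log_2n$. Draw $\mathcal E\sim\mathcal D^m_n$, and obtain $\hat{\mathcal E}$ by moving $f$ and each ray to a rational vector within distance $2^{-b}$, by any rule. With probability at least $1-\eta$,*
$$\mathrm{wc}(T(\hat{\mathcal E}),S(\hat{\mathcal E}))\ge(nb)^{1-1/m}/C(m,\eta).$$

The rounded rays may be taken to be rational unit vectors, as in [6], since these are dense in the sphere.

The lower bound also passes to the mixed integer model of [6, Section 5]. There, further unit rays are added whose variables are nonnegative integers. Consider any family of valid cuts whose coefficients on the $n$ continuous variables are those of split cuts, with arbitrary coefficients on the integer variables. This includes the Gomory mixed integer cuts from all integer combinations of the rows.

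In Lemma 1, treat the new rays as rays outside $I$. The simplex cut stays valid. The point constructed in the split closure vanishes on the integer variables, so it satisfies every cut of the family. Hence, for $n\ge m$ and $\epsilon\le n^{-2}$, the bound of Theorem 1 also holds for the gap between the mixed integer hull and the closure of this family, whatever the added unit rays are.

## References

[1] K. Andersen, Q. Louveaux, R. Weismantel and L. A. Wolsey. Inequalities from two rows of a simplex tableau. In *IPCO 2007*, LNCS 4513, 1–15.

[2] J. S. Athreya and G. A. Margulis. Logarithm laws for unipotent flows, I. *Journal of Modern Dynamics* 3, 2009. arXiv:0811.2806.

[3] G. Averkov, A. Basu and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization* 28, 2018. arXiv:1705.02015.

[4] E. Balas. Intersection cuts: a new type of cutting planes for integer programming. *Operations Research* 19:19–39, 1971.

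[5] A. Basu, P. Bonami, G. Cornuéjols and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming* 126:281–314, 2011.

[6] A. Basu, G. Cornuéjols and M. Molinaro. A probabilistic analysis of the strength of the split and triangle closures. In *IPCO 2011*. Statement numbers refer to the preprint of October 21, 2010.

[7] A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

[8] A. Del Pia, C. Wagner and R. Weismantel. A probabilistic comparison of the strength of split, triangle, and quadrilateral cuts. *Operations Research Letters* 39, 2011. arXiv:1009.5253.

[9] J. Håstad. Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica* 8:75–81, 1988.

[10] Q. He, S. Ahmed and G. L. Nemhauser. A probabilistic comparison of split and type 1 triangle cuts for two-row mixed-integer programs. *SIAM Journal on Optimization* 21, 2011.

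[11] D. Kelmer and S. Yu. The second moment of the Siegel transform in the space of symplectic lattices. *International Mathematics Research Notices*, 2021. arXiv:1802.09645.

[12] D. Y. Kleinbock and G. A. Margulis. Logarithm laws for flows on homogeneous spaces. *Inventiones Mathematicae* 138:451–494, 1999.

[13] C. A. Rogers. Mean values over the space of lattices. *Acta Mathematica* 94:249–287, 1955.

[14] C. L. Siegel. A mean value theorem in geometry of numbers. *Annals of Mathematics* 46:340–347, 1945.

[15] M. M. Skriganov. Ergodic theory on SL(n), Diophantine approximations and anomalies in the lattice point problem. *Inventiones Mathematicae* 132:1–72, 1998.

# Appendix

## A Proof of Lemma 7

**Haar lattices.** We first prove the three bounds when $\Lambda$, and hence $\Lambda^*$, is a Haar lattice. Theorem B(a) with $k=1$, applied to the ball of radius $1/x$, gives $\Pr(t>x)\lesssim x^{-m}$ for all $x>0$. Consequently
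$$\mathbb E\big[t^m\mathbf 1_{t\le\tau}\big]\le1+\int_1^\tau mx^{m-1}\Pr(t>x)\,dx\lesssim\ln\tau.$$

For the third bound, suppose first that $m=2$. Then $\mu\lesssim t$ by Minkowski's second theorem, and the same integration gives $\mathbb E[t^4\mathbf 1_{t\le\tau}]\lesssim\tau^2$.

Now let $m\ge3$. Let $\xi,\omega\in\Lambda^*$ be linearly independent vectors attaining $\lambda_1$ and $\lambda_2$. Minkowski's second theorem gives
$$\mu\lesssim|\xi|^{-1}|\omega|^{-(m-2)},\qquad|\omega|\le C|\xi|^{-1/(m-1)},$$
where $C=C(m)$. Also $|\omega\pm\xi|\ge|\omega|$, so $|\omega\cdot\xi|\le|\xi|^2/2$. Thus $\omega$ lies in a cylinder $Z(\xi)$ around the axis $\mathbb R\xi$, of height $|\xi|$ and radius $C|\xi|^{-1/(m-1)}$.

The integral of $|x|^{-(m-2)}$ over a centered ball of radius $R$ in $\mathbb R^{m-1}$ is $O(R)$. So Theorem B(a) with $k=2$ gives
$$\begin{aligned}\mathbb E\big[\mu t^{m+1}\mathbf 1_{t\le\tau}\big]&\lesssim\int_{|\xi|\ge1/\tau}|\xi|^{-m-2}\int_{Z(\xi)}|\omega|^{-(m-2)}\,d\omega\,d\xi\\&\lesssim\int_{|\xi|\ge1/\tau}|\xi|^{-m-m/(m-1)}\,d\xi\ \lesssim\ \tau^{m/(m-1)}.\end{aligned}$$

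**Rotated lattices.** Let $G$ be uniform on the set of matrices in $SL_m(\mathbb R)$ with operator norm at most $2$. Write $G=NO$, where $N$ is upper triangular with positive diagonal and $O\in SO(m)$. The law of $G$ is invariant under right multiplication by $SO(m)$, so $O$ is uniform. Put $\Lambda=D_kO\mathbb Z^m$ and
$$\tilde\Lambda=D_kG\mathbb Z^m=(D_kND_k^{-1})\Lambda.$$

The nonzero entries of $D_kND_k^{-1}$ are $N_{ij}b_i/b_j$ with $i\le j$. They are at most $2$ in absolute value, because $b_i\le b_j$. This matrix has determinant $1$, so its inverse is bounded as well. Hence $t(\Lambda)\asymp t(\tilde\Lambda)$ and $\mu(\Lambda)\asymp\mu(\tilde\Lambda)$, uniformly in $k$.

The map $D_k$ preserves the law of a Haar lattice, so $\tilde\Lambda$ has density $O(1)$, again uniformly in $k$. The three bounds therefore hold for $\tilde\Lambda$. Changing $\tau$ by a constant factor gives them for $\Lambda$. ∎
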